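# Counterexamples and an Exact Kernel Criterion for Scalar Mean Field LQG Games with Stochastic Integral Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li and Wang solved mean field linear-quadratic-Gaussian (LQG) games for stochastic Volterra systems under smallness conditions. In this paper we determine when these conditions can be removed. We treat scalar games with additive noise, tracking parameter $\gamma\le1$, and time-dependent coefficients and state weight, in which the drift passes through one memory kernel $K(t,s)$. The kernel need not be of convolution type. It satisfies mild continuity assumptions and is positive or infinite on the diagonal.

Our results are as follows. First, suppose that one minor $\det[K(t_i,s_j)]$ with nested intervals $(s_i,t_i)$ is negative. We construct smooth coefficients for which the Nash certainty equivalence (NCE) equation has no solution, and every $\epsilon$-Nash equilibrium with small $\epsilon$ has average cost at least of order $N^2$. Second, if no such minor is negative, then the NCE equation and the closed-loop equation are uniquely solvable and give an $O(1/N)$-Nash equilibrium, with no smallness condition. Third, a convolution kernel meets this criterion exactly when it is a positive mixture of real exponentials. For square integrable fractional kernels the threshold is order one, and above it there are counterexamples with constant coefficients.

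## 1 Introduction

In a large population game, each agent can replace the state average by a deterministic function and solve a control problem of its own. The requirement that the optimal states reproduce this function is the NCE equation of Huang, Caines and Malhamé [10]. For scalar differential dynamics, a sign condition on the cost makes this equation uniquely solvable, however large the horizon and the coefficients are; see Bensoussan, Sung, Yam and Yung [4].

Huang, Li and Wang [9] extended the method to stochastic integral dynamics. Their NCE equation is of Fredholm type, and their closed-loop system is a stochastic Volterra-Fredholm equation. They solve both under smallness conditions and obtain an $O(N^{-1/2})$-Nash equilibrium. In [9, Remark 3.2] they raise the problem of weakening the condition on the closed-loop equation.

Later works replace smallness by other sufficient conditions. Abi Jaber, Neuman and Voß [1] solve functional LQ games with nonnegative definite cost kernels. Fontana, Martini and Pham [6] treat completely monotone convolution kernels, with vector states and multiplicative noise, on short horizons or under a monotonicity condition on the interaction. Fontana [5] treats nonlinear models with compact control sets and proves uniqueness under monotonicity. To our knowledge, it has not been determined which kinds of memory preserve the unconditional solvability of the scalar differential game.

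To study this question, we fix a kernel $K$ and consider
$$
x_i(t)=\varphi(t)+\int_0^tK(t,s)\big[b(s)x_i(s)+f(s)x^N(s)+c(s)u_i(s)\big]ds+\int_0^t\sigma(t,s)\,dW_i(s),
\tag{1.1}
$$
where $x^N=N^{-1}\sum_jx_j$. The cost of player $i$ is
$$
\mathcal J_i(u_i,u_{-i})=\mathbb E\int_0^T\Big[Q(t)\big(x_i(t)-\gamma x^N(t)-\eta\big)^2+Ru_i(t)^2\Big]dt,\qquad\gamma\le1.
\tag{1.2}
$$
Under assumptions (H1) and (H2) below, the conclusions of [9] hold for all admissible coefficients if and only if
$$
\det[K(t_i,s_j)]_{i,j=1}^n\ge0\quad\text{whenever}\quad0<s_1<\dots<s_n<t_n<\dots<t_1<T.
\tag{1.3}
$$
In other words, at every time, the map from past inputs to future states must be totally nonnegative, with the past read backwards.

The main point is necessity: every kernel satisfying (H1) and (H2) but violating (1.3) has a counterexample. A negative minor does not give one directly, because the Fredholm determinant of the NCE equation contains only products of two minors. We show by Gaussian elimination that a change of the drift coefficient must reverse the sign of some minor. For sufficiency, we use Pfaffians to show that (1.3) fixes the sign of every minor, however the times $s_j$ and $t_i$ are interleaved, and that no drift coefficient can reverse these signs.

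The sufficiency argument has precedents in other subjects. Total positivity is classical [12], and its Hankel form for time-invariant systems is studied by Grussler and Sepulchre [8]. Signs determined by noncrossing pairings occur for planar networks in Postnikov [13]. Yoo, Chandrasekharan, Kaul, Ullmo and Baranger [15] prove positivity of related determinants for a quantum impurity in a time-dependent field. A related positivity property of completely monotone kernels is due to Alfonsi [3].

Section 2 formulates the problem. Section 3 constructs the counterexamples and proves that the criterion is exact. Section 4 treats special kernels, and Section 5 concludes.

## 2 Problem formulation

Fix $T>0$ and independent Brownian motions $W_1,\dots,W_N$, with augmented natural filtration $(\mathcal F_t)$. Write $L^2=L^2(0,T)$, and let $\mathcal H$ be the Hilbert space of adapted square integrable processes. A bounded function is identified with its multiplication operator, and a kernel with its integral operator. For a Volterra kernel $V$, we denote the adjoint in $L^2$ by $V^*$. The adjoint in $\mathcal H$ is
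$$
(V^\dagger y)(s)=\mathbb E^{\mathcal F_s}\int_s^TV(t,s)y(t)\,dt.
$$

We set $K(t,s)=0$ for $t\le s$ and use the following assumptions.

**(H1)** $K$ is continuous on $\{0\le s<t\le T\}$. The maps $t\mapsto K(t,\cdot)$ and $s\mapsto K(\cdot,s)$ are continuous from $[0,T]$ to $L^2$.

**(H2)** Either $K$ extends continuously from $\{s<t\}$ to $\{s\le t\}$ with diagonal values $\kappa(r)>0$ (the *regular case*), or $K(t,s)\to+\infty$ uniformly as $t-s\downarrow0$ (the *singular case*).

The data are *admissible* if $b,f,c,Q$ are bounded and measurable, $Q\ge0$, the functions $\varphi,\sigma$ are square integrable, and $R>0$, $\gamma\le1$, $\eta\in\mathbb R$ are constants. All data are deterministic and independent of $N$.

**Definition 2.1.** A profile $(u_1,\dots,u_N)\in\mathcal H^N$ is an *$\epsilon$-Nash equilibrium* if $\mathcal J_i(u_i,u_{-i})\le\mathcal J_i(v,u_{-i})+\epsilon$ for every $i$ and every $v\in\mathcal H$. Here the other players keep their control processes.

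**Definition 2.2.** Times ordered as in (1.3) are *nested*. The kernel $K$ is *Hankel positive* if (1.3) holds for every $n\ge1$.

For bounded $\mu$, the operator $I-K\mu$ is invertible, since $K\mu$ has a square integrable Volterra kernel [7, Chapter 9]. Put $K_\mu=(I-K\mu)^{-1}K$. Its kernel is
$$
K_\mu(t,s)=K(t,s)+\big\langle K(t,\cdot),\,\mu(I-K\mu)^{-1}K(\cdot,s)\big\rangle.
\tag{2.1}
$$
By (H1), this kernel is continuous off the diagonal.

Set
$$
P=K_b,\qquad G=K_{b+f}=(I-Pf)^{-1}P,\qquad p=c^2/R.
$$
Then (1.1) becomes
$$
x_i=\widehat\varphi+\zeta_i+P(fx^N+cu_i),
\tag{2.2}
$$
where $\widehat\varphi=(I-Kb)^{-1}\varphi$ and the $\zeta_i\in\mathcal H$ are independent, identically distributed and centered.

If $x^N$ is replaced by $a\in L^2$, the cost is strictly convex in $u_i$. As in [9], its minimizer is characterized by
$$
u_i=-R^{-1}cP^\dagger Q(x_i-\gamma a-\eta).
\tag{2.3}
$$
Imposing $\mathbb Ex_i=a$ gives the NCE equation
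$$
a+(1-\gamma)GpP^*Qa=\widetilde\varphi+GpP^*Q\eta,\qquad\widetilde\varphi=(I-K(b+f))^{-1}\varphi.
\tag{2.4}
$$
When all players use (2.3) in (2.2), their average satisfies a stochastic Volterra-Fredholm equation
$$
(I-Pf+M)x=\psi,\qquad M=PpP^\dagger Q,\quad\psi\in\mathcal H.
\tag{2.5}
$$
We call (2.5) *well posed* if it has exactly one solution in $\mathcal H$ for every $\psi$. Note that
$$
I-Pf+M=(I-Pf)(I+GpP^\dagger Q).
\tag{2.6}
$$

For bounded $\mu,\nu$ and bounded $p,q\ge0$, define the Fredholm determinant
$$
D(\mu,\nu,p,q)=\det(I+K_\mu pK_\nu^*q)=\det\big(I+(q^{1/2}K_\mu p^{1/2})(q^{1/2}K_\nu p^{1/2})^*\big).
$$
A product of two Hilbert-Schmidt operators is of trace class. The determinant vanishes exactly when the operator is not invertible, and it is Lipschitz on bounded sets in the trace norm [14, Chapter 3].

It follows that $D$ is continuous under bounded almost everywhere convergence of $\mu,\nu,p,q$ and under $L^2$ convergence of $K$. Indeed, both factors then converge in the Hilbert-Schmidt norm.

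## 3 NCE equation and asymptotic equilibrium analysis

### 3.1 Construction of the counterexamples

We first show that concentrated weights isolate a product of two minors.

**Lemma 3.1.** *Assume (H1). Suppose that, for some nested times and some bounded $\mu,\nu$,*
$$
\det[K_\mu(t_i,s_j)]\,\det[K_\nu(t_i,s_j)]<0.
\tag{3.1}
$$
*Then $D(\mu,\nu,p,q)<0$ for some bounded $p,q\ge0$.*

**Proof.** Call the two matrices $A_\mu$ and $A_\nu$. For $\lambda>0$ and small $\delta>0$, take
$$
p=\frac\lambda\delta\sum_j\mathbf 1_{[s_j,s_j+\delta]},\qquad q=\frac1\delta\sum_i\mathbf 1_{[t_i,t_i+\delta]}.
$$
Consider the finite rank operator with matrix $\sqrt\lambda A_\mu$ between the orthonormal systems $\delta^{-1/2}\mathbf 1_{[s_j,s_j+\delta]}$ and $\delta^{-1/2}\mathbf 1_{[t_i,t_i+\delta]}$. By continuity of $K_\mu$, its Hilbert-Schmidt distance from $q^{1/2}K_\mu p^{1/2}$ tends to zero with $\delta$. The same holds for $\nu$. Hence
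$$
D(\mu,\nu,p,q)\longrightarrow\det(I_n+\lambda A_\mu A_\nu^{\mathsf T}).
$$
By (3.1), the limit is negative for large $\lambda$. $\square$

The next lemma is the main step of the construction.

**Lemma 3.2.** *Assume (H1) and (H2). If $K$ is not Hankel positive, then (3.1) holds for some nested times and some bounded $\mu,\nu$.*

**Proof.** We prove the contrapositive. Suppose that
$$
\text{for all nested times, }\ \mu\mapsto\det[K_\mu(t_i,s_j)]\ \text{ does not take both signs.}
\tag{3.2}
$$
Fix $0<s_1<\dots<s_n<\tau<t_n<\dots<t_1<T$. Put
$$
A_k=[K(t_i,s_j)]_{i,j\le k},\qquad J_k=(s_k,t_k),
$$
with $\det A_0=1$ and $J_0=(0,T)$. We must show that $\det A_n\ge0$.

Whenever $\det A_k>0$, define on $J_k\times J_k$
$$
\Pi_k(t,s)=\sum_{i,j\le k}K(t,s_j)(A_k^{-1})_{ji}K(t_i,s),\qquad S_k=K-\Pi_k.
$$
Thus $S_0=K$. The function $\Pi_k$ is continuous, also on the diagonal. Bordering $A_k$ by the row $t$ and the column $s$ gives a matrix with determinant $S_k(t,s)\det A_k$.

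*Step 1. If $r,s,t\in J_k$ are distinct and $s<t$, then*
$$
S_k(t,s)=0\quad\Longrightarrow\quad S_k(t,r)S_k(r,s)=0.
\tag{3.3}
$$
Here $r$ need not lie between $s$ and $t$.

Let $\mu$ be the indicator of a small closed interval around $r$ in $J_k\setminus\{s,t\}$. Replace $K$ by $K_{\theta\mu}$ in the bordered determinant. Its times are nested, and it vanishes at $\theta=0$. By (3.2), its derivative at $\theta=0$ also vanishes. Formula (2.1) gives
$$
\partial_\theta K_{\theta\mu}(x,y)\big|_{\theta=0}=\int K(x,v)\mu(v)K(v,y)\,dv.
$$
Differentiating the Schur complement, we therefore obtain
$$
0=\det A_k\int S_k(t,v)\mu(v)S_k(v,s)\,dv.
$$
Dividing by the length of the interval and shrinking it to $r$ proves (3.3).

*Step 2. We have $K(t,s)>0$ for $0<s<t<T$.*

By (H2), this is true near the diagonal. Suppose that $K(t,s)\le0$. Choose $s\le s'<t'\le t$ with $K(t',s')\le0$ and with $t'-s'$ minimal. Then $K(t',s')=0$, while $K(t',r)K(r,s')>0$ for $s'<r<t'$. This contradicts (3.3) with $k=0$.

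Consequently, the following property holds for $k=1$:
$$
\det A_k>0\quad\text{and}\quad\Pi_k>0\text{ on }J_k\times J_k.
\tag{3.4}
$$
Assume (3.4) for some $1\le k<n$. We will show that either $\det A_n=0$ or (3.4) holds for $k+1$. This will finish the proof. Write $S=S_k$ and $\Pi=\Pi_k$.

*Step 3. If $s\le s'<t'\le t$ lie in $J_k$ and $S(t,s)\ne0$, then $S(t',s')\ne0$.*

For $x<y$ we have $S(x,y)=-\Pi(x,y)<0$. If $t'<t$, then $S(t',t)S(t,s)\ne0$, so (3.3) gives $S(t',s)\ne0$. If $s<s'$, then $S(t',s)S(s,s')\ne0$, so (3.3) gives $S(t',s')\ne0$.

*Step 4. We have $S(t,s)\ge0$ for all $s<t$ in $J_k$.*

Suppose that $S(t,s)<0$. By Step 3 and connectedness, $K<\Pi$ throughout $\{s\le s'<t'\le t\}$. This is impossible in the singular case. In the regular case it gives
$$
\kappa(s)\le\Pi(s,s).
\tag{3.5}
$$

Take $\mu=\delta^{-1}(\theta_1\mathbf 1_{[s,s+\delta]}+\theta_2\mathbf 1_{[t,t+\delta]})$ and let $\delta\downarrow0$ in the Neumann series for $K_\mu$. The series is dominated uniformly, because $K$ and $\|\mu\|_{L^1}$ are bounded. A group of $l\ge1$ integration variables in the first interval contributes $\theta_1^l\kappa(s)^{l-1}/l!$, and likewise for the second interval. Thus, for $y<s<t<x$,
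$$
\begin{aligned}
K_\mu(x,y)\longrightarrow{}&K(x,y)+m_1K(x,s)K(s,y)+m_2K(x,t)K(t,y)\\
&+m_1m_2K(x,t)K(t,s)K(s,y),
\end{aligned}
\tag{3.6}
$$
where
$$
m_1=\frac{e^{\theta_1\kappa(s)}-1}{\kappa(s)},\qquad m_2=\frac{e^{\theta_2\kappa(t)}-1}{\kappa(t)}.
$$

The limit perturbs $A_k$ by a matrix of rank at most two. By the matrix determinant lemma, $\det A_k$ is multiplied by
$$
\det\left(I_2+\begin{pmatrix}m_1&0\\m_1m_2K(t,s)&m_2\end{pmatrix}\begin{pmatrix}\Pi(s,s)&\Pi(s,t)\\\Pi(t,s)&\Pi(t,t)\end{pmatrix}\right).
$$
This factor is nonnegative by (3.2). Expanding it, and using continuity at the endpoints, we get
$$
\big(1+m_1\Pi(s,s)\big)\big(1+m_2\Pi(t,t)\big)+m_1m_2\Pi(s,t)S(t,s)\ge0
$$
for all $m_1\ge-1/\kappa(s)$ and $m_2\ge-1/\kappa(t)$.

Take $m_1=-1/\kappa(s)$. The choice $m_2=0$ forces equality in (3.5). The choice $m_2=-1/\kappa(t)$ then gives $\Pi(s,t)S(t,s)\ge0$, a contradiction.

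*Step 5. Elimination of the next row and column.*

Let $d=S(t_{k+1},s_{k+1})$, which is nonnegative by Step 4.

If $d=0$, then (3.3) gives $S(t_{k+1},\tau)=0$ or $S(\tau,s_{k+1})=0$. By Step 3, the first row or the first column of the Schur complement $[S(t_i,s_j)]_{i,j>k}$ vanishes. Hence $\det A_n=0$.

If $d>0$, then $\det A_{k+1}=d\det A_k>0$. On $J_{k+1}\times J_{k+1}$, one further elimination and Step 4 give
$$
\Pi_{k+1}(t,s)=\Pi(t,s)+d^{-1}S(t,s_{k+1})S(t_{k+1},s)\ge\Pi(t,s)>0.
$$
Thus (3.4) holds for $k+1$. $\square$

We now turn a negative determinant into a lower bound for the game.

**Lemma 3.3.** *Assume (H1). Consider admissible data with $\gamma=\eta=0$ and $\inf Q>0$, and suppose that $D(b+f,b,c^2/R_1,Q)<0$ for some $R_1>0$. Then:*

*(i) For $R=R_1$, equation (2.5) is not well posed.*

*(ii) For some $R=R_0>R_1$, equation (2.4) has infinitely many solutions when $\varphi=0$, and no solution for a suitable polynomial $\varphi$.*

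*(iii) For $R_0$, this polynomial and any $\sigma$, there is $\epsilon_0>0$ such that, for every $N$, every $\epsilon_0$-Nash equilibrium satisfies*
$$
\frac1N\sum_{i=1}^N\mathcal J_i\ge\epsilon_0N^2.
$$

**Proof.** (i) The function $\tau\mapsto D(b+f,b,p\mathbf 1_{[\tau,T]},Q)$ is continuous, is negative at $0$, and equals $1$ at $T$. Hence there are $\tau\in(0,T)$ and $e\in L^2\setminus\{0\}$ with
$$
e+Gp\mathbf 1_{[\tau,T]}P^*Qe=0.
$$
The function $e$ vanishes before $\tau$. Put $\xi=\delta^{-1/2}(W_1(\tau)-W_1(\tau-\delta))$. Then $\xi e\in\mathcal H$ has norm $\|e\|$, whereas
$$
\|(I+GpP^\dagger Q)(\xi e)\|^2\le\|Gp\|^2\int_{\tau-\delta}^\tau|P^*Qe|^2ds\longrightarrow0.
$$
By (2.6) and the open mapping theorem, the operator in (2.5) is not bijective.

(ii) The determinant tends to $1$ as $R\to\infty$, so it vanishes at some $R_0>R_1$. For this value, $L=I+GpP^*Q$ has a nontrivial null space and a proper closed range. The map $\varphi\mapsto\widetilde\varphi$ is an isomorphism of $L^2$, and polynomials are dense. We can therefore choose a polynomial $\varphi$ with
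$$
d_0:=\operatorname{dist}(\widetilde\varphi,\operatorname{ran}L)>0.
$$

(iii) Below, $C$ denotes constants independent of $N$ and of the profile. Take an $\epsilon$-Nash equilibrium and add a deterministic $v\in L^2$ to $u_i$. This changes $x^N$ by $Gcv/N$ and changes $x_i$ by $P_Ncv$, where $P_N=P+PfG/N$. Hence
$$
-\epsilon\le2\langle g_i,v\rangle+C\|v\|^2,\qquad g_i=R\,\mathbb Eu_i+cP_N^*Q\,\mathbb Ex_i.
$$
Taking $v=-g_i/C$ gives $\|g_i\|^2\le C\epsilon$.

Let $\bar x=\mathbb Ex^N$ and $\bar g=N^{-1}\sum_ig_i$. Averaging (2.2) and eliminating the controls, we find
$$
\bar x+GpP_N^*Q\bar x=\widetilde\varphi+R^{-1}Gc\bar g.
$$
It follows that
$$
d_0\le\|L\bar x-\widetilde\varphi\|\le C\big(\sqrt\epsilon+\|\bar x\|/N\big).
$$
If $\sqrt\epsilon\le d_0/(2C)$, then $\|\bar x\|\ge d_0N/(2C)$. By Jensen's inequality, the average cost is at least $(\inf Q)\|\bar x\|^2$. $\square$

**Theorem 3.1.** *Assume (H1) and (H2), and suppose that $K$ is not Hankel positive. Then there are $b,f,c,Q\in C^\infty[0,T]$, with $c,Q>0$, for which all conclusions of Lemma 3.3 hold with $\gamma=\eta=0$ and $R_1=1$. Conclusion (i) persists under small uniform perturbations of these coefficients.*

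**Proof.** Lemmas 3.2 and 3.1 give $D(\mu,\nu,p,q)<0$ for some bounded coefficients. By continuity of $D$, we may take them smooth, with $p,q>0$. Set $b=\nu$, $f=\mu-\nu$, $c=\sqrt p$ and $Q=q$, and apply Lemma 3.3. The last assertion holds because $D<0$ is an open condition. $\square$

**Remark 3.1.** For regular $K$, these counterexamples belong to the class of games in [9]. The change of state $y_i=Q^{1/2}x_i$ makes the state weight equal to one and keeps the drift kernels bounded and continuous. The bound (iii) applies to all controls in $\mathcal H$, including centralized ones. By comparison, the zero controls have costs bounded in $N$.

### 3.2 Exactness of the criterion

For sufficiency we need minors whose times are interleaved. A *word* $w$ is a sequence of $2n$ letters with times $z_1<\dots<z_{2n}$ in $(0,T)$, each letter being a *source* or a *sink*. Define a skew-symmetric matrix $X$ as follows. For $k<l$, put $X_{kl}=K(z_l,z_k)$ if $k$ is a source and $l$ is a sink, and put $X_{kl}=0$ otherwise. Let
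$$
\operatorname{Pf}_K(w)=\operatorname{Pf}X=\sum_{\pi}(-1)^{\operatorname{cr}(\pi)}\prod_{\{k<l\}\in\pi}X_{kl}.
$$
The sum runs over perfect matchings $\pi$, and $\operatorname{cr}(\pi)$ counts the pairs of crossing arcs. The empty word has Pfaffian $1$.

The Pfaffian vanishes unless there are $n$ sources $s_j$ and $n$ sinks $t_i$. In that case, listing the sources first makes $X$ block off-diagonal, so
$$
\operatorname{Pf}_K(w)=\pm\det[K(t_i,s_j)],
\tag{3.7}
$$
with a sign independent of $K$. For nested times, labelled as in (1.3), the sign is $+$, because the arcs $(s_i,t_i)$ do not cross.

**Lemma 3.4.** *If $K$ is Hankel positive, then $\operatorname{Pf}_K(w)\ge0$ for every word $w$.*

**Proof.** Let $w$ be a shortest word with negative Pfaffian, and let $2n$ be its length. Define a skew-symmetric matrix $Y$ by
$$
Y_{kl}=-\frac{\operatorname{Pf}_K(w\setminus\{k,l\})}{\operatorname{Pf}_K(w)}\ge0\qquad(k<l).
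$$
This entry vanishes when $k$ and $l$ have the same type. Jacobi's complementary minor identity for Pfaffians (see [11]) states that, for every set $E$ of letters of even size,
$$
\operatorname{Pf}Y_E=(-1)^{|E|/2}\,\frac{\operatorname{Pf}_K(w\setminus E)}{\operatorname{Pf}_K(w)}.
$$
Thus $\operatorname{Pf}Y\ne0$, and $\operatorname{Pf}Y_E\ge0$ when $|E|=6$. For $|E|=4$ we obtain
$$
Y_{ij}Y_{kl}+Y_{il}Y_{jk}\le Y_{ik}Y_{jl}\qquad(i<j<k<l).
\tag{3.8}
$$

Since $\operatorname{Pf}Y\ne0$, there is a perfect matching whose arcs all have positive $Y$-weight. Choose one with the most crossings. If two of its arcs do not cross, (3.8) allows us to replace them by the crossing pair on the same four letters. Every other arc crosses the new pair at least as often as the old pair, so the total number of crossings increases.

Therefore all arcs cross each other, and the matching joins $k$ to $k+n$. In particular, these two letters have opposite types.

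As $\operatorname{Pf}_K(w)\ne0$, letter $1$ is a source and letter $2n$ is a sink. Hence letter $n$ is a source. Suppose that some letter $k$ with $1<k<n$ is a sink. Then the six letters
$$
1,\ k,\ n,\ n+1,\ n+k,\ 2n
$$
alternate in type. Relabel them $1,\dots,6$, so that $Y_{14},Y_{25},Y_{36}>0$.

By (3.8), $Y_{12}Y_{36}\le Y_{13}Y_{26}=0$, so $Y_{12}=0$. The same argument applies to each cyclically adjacent pair and gives $Y_{23}=Y_{34}=Y_{45}=Y_{56}=Y_{16}=0$. The Pfaffian on these six letters is then $-Y_{14}Y_{25}Y_{36}<0$, a contradiction.

So all sources precede all sinks. By (3.7) and (1.3), $\operatorname{Pf}_K(w)\ge0$, which is again a contradiction. $\square$

**Lemma 3.5.** *Suppose that $K$ is Hankel positive and extends continuously to $\{s\le t\}$. Then $\operatorname{Pf}_{K_\mu}(w)\ge0$ for every continuous $\mu$ and every word $w$.*

**Proof.** In this proof we allow repeated times in a word. A source followed by a sink at the same time $r$ receives the diagonal weight $\kappa(r)\ge0$. By continuity, Lemma 3.4 extends to such words.

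Let $V$ be a Volterra kernel on a set of times $Z$, with diagonal weights $\kappa$, for which all words have nonnegative Pfaffian. Fix $r\in Z$ and $m\in\mathbb R$. On $Z\setminus\{r\}$, put
$$
V'(t,s)=V(t,s)+mV(t,r)V(r,s),
$$
and keep the diagonal weights. For a word $w$ avoiding $r$, form $w^\vee$ by inserting a sink and then a source at time $r$. Form $w^\wedge$ by inserting them in the opposite order. We claim that
$$
\begin{aligned}
\operatorname{Pf}_{V'}(w)&=\operatorname{Pf}_V(w)+m\operatorname{Pf}_V(w^\vee),\\
\operatorname{Pf}_V(w^\wedge)&=\kappa(r)\operatorname{Pf}_V(w)-\operatorname{Pf}_V(w^\vee).
\end{aligned}
\tag{3.9}
$$

For the first identity, the matrix of weights between sources and sinks changes by rank at most one, so the Pfaffian is affine in $m$. Its linear term is obtained by splitting one arc at $r$, and this preserves the parity of the number of crossings.

For the second identity, the matchings that join the two inserted letters contribute $\kappa(r)\operatorname{Pf}_V(w)$. In every other matching, exchanging these two letters changes the number of crossings by one.

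The second identity gives $0\le\operatorname{Pf}_V(w^\vee)\le\kappa(r)\operatorname{Pf}_V(w)$. By the first, $V'$ has nonnegative Pfaffians whenever $|m|\kappa(r)\le1$.

Now fix a word $w$ with distinct times, and a grid of small spacing $\delta$ that avoids them. Starting from $K$, perform this update at each grid point $r$ in turn, with $m=\delta\mu(r)$. The resulting kernel is
$$
K(t,s)+\sum_{l\ge1}\delta^l\sum_{s<r_1<\dots<r_l<t}K(t,r_l)\mu(r_l)K(r_l,r_{l-1})\cdots\mu(r_1)K(r_1,s),
$$
where the $r_j$ run over the grid. The $l$-th term is a Riemann sum bounded by $C^{l+1}/l!$, uniformly in $\delta$. Hence the expression converges to the Neumann series for $K_\mu(t,s)$, and the Pfaffian of $w$ remains nonnegative in the limit. $\square$

**Lemma 3.6.** *If $K$ satisfies (H1) and is Hankel positive, then $D(\mu,\nu,p,q)\ge1$ for all bounded $\mu,\nu$ and all bounded $p,q\ge0$.*

**Proof.** For Hilbert-Schmidt operators $A,B$, we have $\det(I+AB^*)=\sum_{n\ge0}\operatorname{tr}\big((\wedge^nA)(\wedge^nB)^*\big)$; see [14]. In terms of kernels, this reads
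$$
D=1+\sum_{n\ge1}\frac1{(n!)^2}\int_{[0,T]^{2n}}\det[K_\mu(t_i,s_j)]\det[K_\nu(t_i,s_j)]\prod_{i=1}^np(s_i)q(t_i)\,ds\,dt.
$$
By (3.7), the product of the two determinants is almost everywhere a product of two Pfaffians of the same word. Lemma 3.5 therefore proves the assertion when $\mu,\nu$ are continuous and $K$ extends continuously to the diagonal.

In general, put
$$
K^\delta(t,s)=K\big(\delta T+(1-\delta)t,\,(1-\delta)s\big)\mathbf 1_{\{s<t\}}.
$$
This kernel is Hankel positive, extends continuously to the diagonal, and tends to $K$ in $L^2([0,T]^2)$. Approximate $\mu,\nu$ boundedly almost everywhere by continuous functions, and use the continuity of $D$. $\square$

We can now remove the smallness conditions. The reduction of a stochastic Fredholm equation to truncated deterministic operators, used below, appears in another form in [1, Proposition 5.1].

**Theorem 3.2.** *Suppose that $K$ satisfies (H1) and is Hankel positive. For all admissible data, (2.4) has a unique solution $a\in L^2$, and (2.5) is well posed. The rule (2.3) determines a unique profile, whose costs are bounded uniformly in $N$ and which is a $C/N$-Nash equilibrium. Here $C$ does not depend on $N$.*

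**Proof.** Lemma 3.6, applied with $(1-\gamma)p$ in place of $p$, shows that (2.4) is uniquely solvable.

Put $B_\tau=Gp\mathbf 1_{[\tau,T]}P^*Q$ for $\tau\in[0,T]$. By the same lemma, every $I+B_\tau$ is invertible. The inverses are norm continuous in $\tau$, hence uniformly bounded. They preserve $L^2(\tau,T)$, because this subspace contains the range of $B_\tau$.

By martingale representation, every $x\in\mathcal H$ has a unique decomposition
$$
x(t)=\mathbb Ex(t)+\sum_{l=1}^N\int_0^tx^l(t,\tau)\,dW_l(\tau),
$$
and
$$
\|x\|^2=\|\mathbb Ex\|^2+\sum_{l=1}^N\int_0^T\|x^l(\cdot,\tau)\|^2_{L^2(\tau,T)}\,d\tau.
$$
By the stochastic Fubini theorem, $I+GpP^\dagger Q$ acts as $I+B_0$ on $\mathbb Ex$ and as $I+B_\tau$ on $x^l(\cdot,\tau)$. In view of (2.6), the operator $I-Pf+M$ has an inverse bounded independently of $N$. Taking $f=0$ gives the same conclusion for $I+M$.

Subtracting the NCE equation from the closed-loop system gives the equivalent system
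$$
(I-Pf+M)(x^N-a)=\frac1N\sum_j\zeta_j,\qquad(I+M)(x_i-a)=\zeta_i+Pf(x^N-a).
$$
It has a unique solution, and
$$
\|x^N-a\|\le CN^{-1/2},\qquad\|x_i\|+\|u_i\|\le C.
$$

Let $e_i=x_i-\gamma x^N-\eta$. If player $i$ adds $v\in\mathcal H$ to its control, then $e_i$ changes by $Pcv+N^{-1}(Pf-\gamma)Gcv$. Expand the cost, use (2.3), and discard the nonnegative quadratic state term. The change in $\mathcal J_i$ is at least
$$
R\|v\|^2-2\gamma\langle Q(x^N-a),Pcv\rangle+\frac2N\langle Qe_i,(Pf-\gamma)Gcv\rangle.
$$
This is bounded below by $R\|v\|^2-CN^{-1/2}\|v\|\ge-C^2/(4RN)$. $\square$

Combining the two subsections gives the main result.

**Theorem 3.3.** *Under (H1) and (H2), the following statements are equivalent.*

*(a) $K$ is Hankel positive.*

*(b) For all admissible data, the NCE equation (2.4) has a unique solution.*

*(c) For all admissible data, equation (2.5) is well posed.*

*(d) For all admissible data, there are $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$ and with costs bounded uniformly in $N$.*

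**Proof.** By Theorem 3.2, (a) implies the other three statements. If (a) fails, Theorem 3.1 contradicts each of them. $\square$

**Remark 3.2.** The restriction $\gamma\le1$ cannot be relaxed for any nonzero kernel. If $\gamma>1$, $b=f=0$ and $c=Q=1$, the operator in (2.4) is $I-(\gamma-1)R^{-1}KK^*$. It is singular at $R=(\gamma-1)\|K\|^2$, where $\|K\|$ is the operator norm.

## 4 Some special cases

### 4.1 Differential kernels and their sums

For $K(t,s)=1$ on $\{s<t\}$, all nested minors of order at least two vanish. Theorem 3.2 thus recovers the unconditional solvability of the scalar differential game. For a sum of two differential kernels, the criterion is already restrictive.

**Theorem 4.1.** *Let $\theta_1,\theta_2$ be continuous, and let*
$$
K(t,s)=e^{\int_s^t\theta_1(r)dr}+e^{\int_s^t\theta_2(r)dr}\qquad(s<t).
$$
*Then the statements of Theorem 3.3 hold if and only if $\theta_2-\theta_1$ does not take both signs on $[0,T]$.*

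**Proof.** Put $\Theta(t)=\int_0^t(\theta_2-\theta_1)\,dr$. Up to positive row and column factors, $K(t,s)$ equals $1+e^{\Theta(t)-\Theta(s)}$. Nested minors of order one are positive, and those of order at least three vanish. Those of order two are positive multiples of
$$
\big(e^{\Theta(t_1)}-e^{\Theta(t_2)}\big)\big(e^{-\Theta(s_1)}-e^{-\Theta(s_2)}\big).
$$
This is nonnegative when $\Theta$ is monotone. Otherwise, choose $(s_1,s_2)$ and $(t_2,t_1)$ to be disjoint intervals on which $\Theta'$ has opposite signs. $\square$

### 4.2 Convolution kernels and delay in the state

We use the Bernstein-Widder theorem [2, Section 5.5]. It states that a continuous function $k$ on $(0,T)$ has a representation
$$
k(t)=\int_{\mathbb R}e^{\theta t}\,\varrho(d\theta),\qquad0<t<T,
\tag{4.1}
$$
with a positive measure $\varrho$, if and only if all matrices $[k(v_i+v_j)]$ with $v_i\in(0,T/2)$ are positive semidefinite.

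**Theorem 4.2.** *Let $K(t,s)=k(t-s)$, where $k\in L^2$ is continuous on $(0,T]$ and has a limit $k(0+)\in(0,\infty]$. Then the statements of Theorem 3.3 hold if and only if $k$ has the form (4.1).*

**Proof.** Assumption (H1) follows from the continuity of translations in $L^2$, and (H2) is immediate.

If $K$ is Hankel positive, take $s_i=T/2-v_i$ and $t_i=T/2+v_i$. All principal minors of $[k(v_i+v_j)]$ are then nonnegative, and (4.1) follows.

Conversely, (4.1) and the Cauchy-Binet formula give
$$
\det[k(t_i-s_j)]=\int_{\theta_1<\dots<\theta_n}\det[e^{\theta_lt_i}]\det[e^{-\theta_ls_j}]\prod_l\varrho(d\theta_l).
$$
For nested times, both $(t_i)$ and $(-s_j)$ are decreasing. The two determinants in the integral have the same sign, by total positivity of $e^{xy}$ [12]. $\square$

As an example, consider a drift containing the delayed term $Ax_i(t-h)$, as in [9, Section 4.2], with constant $A\ne0$ and $0<h<T$. Its fundamental solution is
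$$
k(t)=1+A(t-h)^+\qquad(0\le t\le2h).
$$
This is not analytic at $h$, so it is not of the form (4.1). Theorem 3.1 therefore gives a counterexample for this kernel, however small $|A|$ and $h$ are.

### 4.3 Fractional kernels

Let $k(t)=t^{\alpha-1}/\Gamma(\alpha)$ with $\alpha>1/2$. When $\alpha>1$, this kernel vanishes on the diagonal and (H2) fails. A direct argument applies instead, and it needs only constant coefficients.

**Theorem 4.3.** *Fix $T>0$. If $1/2<\alpha\le1$, the conclusions of Theorem 3.2 hold. If $\alpha>1$, there are constants $b<0<f$ and $R_1>0$ for which all conclusions of Lemma 3.3 hold with $c=Q=1$ and $\gamma=\eta=0$.*

**Proof.** For $\alpha\le1$ the kernel is completely monotone, and Theorem 4.2 applies.

Let $\alpha>1$. For constant $\mu$, the operator $K_\mu$ is convolution with a continuous function $k_\mu$ whose Laplace transform is $(z^\alpha-\mu)^{-1}$. For $\rho>0$ we have the scaling relation
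$$
k_{\pm\rho^\alpha}(t)=\rho^{1-\alpha}k_{\pm1}(\rho t).
$$

The function $k_{-1}$ takes a negative value. Otherwise, the equation $k_{-1}=k-k*k_{-1}$ would give $0\le k_{-1}\le k$. Its Laplace transform $(1+z^\alpha)^{-1}$ would then be convex on $(0,\infty)$. This is impossible, since that function is strictly decreasing and has derivative zero at $0+$. By scaling, we can fix $b<0$ with $k_b(T)<0$.

The poles of $(z^\alpha-1)^{-1}$ in the right half-plane are finitely many and lie on the unit circle. Choose $\vartheta\in(0,1)$ greater than the real parts of all of them except $z=1$. Since $\alpha>1$, the Laplace inversion integral converges absolutely. Moving its contour to $\operatorname{Re}z=\vartheta$ gives
$$
k_1(t)=\alpha^{-1}e^t+O(e^{\vartheta t}),\qquad t\ge0.
$$

Set $f=\rho^\alpha-b$ and let $\rho\to\infty$. Write $G=G_0+G_1$, where
$$
G_0(t,s)=\alpha^{-1}\rho^{1-\alpha}e^{\rho(t-s)}
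$$
on the whole square $[0,T]^2$. Then $G_0$ has rank one. The Hilbert-Schmidt norms of $G_0$ and $G_1$ are $O(\rho^{-\alpha}e^{\rho T})$ and $O(\rho^{1-\alpha}e^{\vartheta\rho T})$, respectively. Moreover,
$$
\operatorname{tr}(G_0P^*)=\frac{\rho^{1-\alpha}}\alpha\int_0^T(T-v)e^{\rho v}k_b(v)\,dv\sim\frac{k_b(T)}\alpha\,\rho^{-1-\alpha}e^{\rho T}<0.
$$

Put $\lambda=-2/\operatorname{tr}(G_0P^*)$ and $E_j=\lambda G_jP^*$ for $j=0,1$. Then $E_0$ has rank one and trace $-2$. The trace norms of $E_0$ and $E_1$ are $O(\rho)$ and $O(\rho^2e^{-(1-\vartheta)\rho T})$, respectively. Hence
$$
\det(I+\lambda GP^*)=\det(I+E_1)\Big(1+\operatorname{tr}\big((I+E_1)^{-1}E_0\big)\Big)\longrightarrow-1.
$$
For large $\rho$, Lemma 3.3 applies with $R_1=1/\lambda$. $\square$

## 5 Concluding remark

For the scalar games (1.1) and (1.2) under (H1) and (H2), the smallness conditions of [9] can be removed exactly for Hankel positive kernels. For every other kernel in this class, some smooth coefficients rule out all asymptotic Nash equilibria with bounded costs.

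The general construction uses time-dependent coefficients and a time-dependent state weight. Theorem 4.3 shows that this freedom is unnecessary for fractional kernels. We have not classified the kernels that are solvable for all constant coefficients, and that class may be larger.
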